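# Open-Universe Relational Probabilistic Inference via Implicit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit learning answers queries from a knowledge base and partially observed examples without fitting a model. Ge, Juba, Nilsson and Shao recently brought it to a first-order probability logic by grounding sum-of-squares (SOS) proofs on $k$ generic names, where $k$ is the quantifier rank. We show that this grounding misses refutations even at degree two. We then give a polynomial-time algorithm that is complete for bounded-degree refutations over the *entire infinite universe*. The knowledge it learns may involve any number of individuals, and these need not be known in advance. If each example mentions at most $N$ individuals, the algorithm uses

$$O\big(W^2(\log(J/\delta)+k\log(NW))\big)$$

examples. Here $J$ counts the expectation constraints up to renaming, $\delta$ is the error probability, and for fixed $k$ the parameter $W$ is at most a constant times the naive norm of the refutation. We prove a matching lower bound for $k\ge21$ and large $W$. In particular, an open universe can cost a factor of $\log W$ even when each example shows a single individual. When the learned knowledge consists of first-order rules, $O(W^2\log(J/\delta))$ examples suffice, however many individuals the refutation uses.

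## 1 Introduction

Relational data rarely cover the population we wish to reason about. A medical record or a market report describes a few individuals, the individuals change from one record to the next, and many of their attributes are missing. Our background knowledge, in contrast, speaks about everyone. A reasoner must combine the two, including what the knowledge implies about individuals who appear in no record.

Implicit learning does this without first estimating a distribution. Juba [2019] developed it for the propositional SOS probability logic, and Ge et al. [2026] extended it to a first-order language. Their main theorem concerns a knowledge base $\Delta$ of quantifier rank $k$. Their algorithm is to accept when the data distribution satisfies $\Delta$. It is to reject when $\Delta$, together with some unknown testable constraints, has a degree-$d$ refutation of naive norm $S$. The stated sample size is of order $S^2(n+d)^{n-1}\log(1/\delta)$, where $n$ is the number of atoms after grounding on the constants and $k$ generic names. On a fixed grounding, Juba's propositional analysis already gives $O(S^2(d\log n+\log(1/\delta)))$.

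The more serious restriction is the grounding. To pass from $k$ names to an infinite universe, Ge et al. [2026] use a transfer theorem of Ge et al. [2025]. That theorem does not hold as stated (Example 1), so the guarantee covers only refutations that fit inside the chosen grounding. Grounding on more names makes both bounds above grow, and it requires knowing which individuals matter.

**Our Contribution.** We give an algorithm that is sound for every distribution and complete over the whole universe (Theorems 3 and 4). It runs in polynomial time for fixed degree and rank (Theorem 5). It yields the following guarantees.

1. *Unknown individuals.* Arbitrary testable knowledge about arbitrary individuals is learned from the number of examples stated in the abstract (Corollary 1). As a bound valid for all degrees, this is optimal in all five parameters for $k\ge21$ and large $W$ (Theorem 6).
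2. *First-order rules.* Universally quantified knowledge is learned from $O(S^2\log(J/\delta))$ examples, whatever the number of names in the refutation. For fixed degree and arity, a grounding set of $\Theta(S)$ names is sufficient and necessary (Corollary 2 and Example 2).
3. *Unobserved individuals.* For exchangeable distributions, rules witnessed on as many names as their rank can be applied to all individuals (Corollary 3).

There are two obstacles. The first is that a square in a proof can couple arbitrarily many individuals, so the moment matrices are infinite. We replace each one by finitely many finite blocks that are positive semidefinite exactly when it is (Theorem 1).

The second is that one quantified expectation constraint has infinitely many ground instances, which rules out a union bound. Their empirical values cannot be equated either, since the distribution need not be symmetric. We treat frequently observed individuals separately and represent all others by anonymous names. A single convex constraint then tests every instance at once.

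### 1.1 Related Work

**Model-Free Approaches.** Implicit learning originates with Juba [2013], and Belle and Juba [2019] treat first-order Boolean logic. We follow Juba [2019] in keeping one pseudomodel per example. Ge and Juba [2026] learn explicit lifted resolution proofs under a bounded-concealment assumption. Their setting is Boolean, and they leave probabilistic relational logics open.

**Model-Based Approaches.** Markov logic [Richardson and Domingos, 2006] and lifted model counting [Van den Broeck et al., 2011] answer queries about a fully specified distribution. Under arbitrary masking, the data need not determine one.

**Symmetry Reduction.** That symmetric SOS programs have descriptions of size independent of the domain is familiar from flag algebras [Razborov, 2007] and from Raymond et al. [2018] and Brosch [2022]. Theorem 1 belongs to this line. We prove the form we need, with constants, localizing constraints and numerical error, using the decomposition of Hoeffding [1948]. Corollary 2 compares sampling with and without replacement, as do Diaconis and Freedman [1980] and, for polynomial optimization, Levin and Chandrasekaran [2025].

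**Statistical Approaches.** Chernozhukov et al. [2019] test large finite families of moment inequalities. Our certificates are proof-theoretic versions of the support-function conditions used in partial identification [Beresteanu et al., 2011]. Our test uses the method of mixtures [Robbins, 1970] and a PAC-Bayesian change of measure [Catoni, 2007]. The lower bounds use the second-moment method [Ingster and Suslina, 2003].

## 2 Preliminaries

We use the logic of Ge et al. [2025, 2026].

**Language:** The countably infinite set of names consists of a finite set $\mathcal C$ of *constants* and a set $\mathcal G$ of *generic names*. There are finitely many real-valued predicates, of arity at most $\alpha$, where $\alpha\ge1$. An *atom* is a predicate applied to names, and a *world* $\vec x$ gives each atom a value. Polynomials have atoms as indeterminates, and $\|p\|_1$ is the sum of the absolute coefficients of $p$. A *renaming* is a permutation of the names that fixes every constant. A monomial of degree at most $d$ mentions at most $w=\alpha d$ names.

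**Knowledge Base:** A knowledge base $\Delta$ is a finite set of universally quantified *logical constraints* $g\ge0$ and *expectation constraints* $e(q)\ge0$, with rational coefficients and degree at most $d$. Quantifiers may be guarded by Boolean combinations of equalities. An equation abbreviates two inequalities. The rank $k\ge1$ bounds the number of variables in a constraint.

We write $GND(\Delta)$ for the set of all ground instances, and $GND(\Delta,H)$ for those whose generic names lie in $H$. A distribution $D$ on worlds satisfies $\Delta$ if all logical instances hold almost surely and all expectation instances hold. The negated query is included in $\Delta$, so the task is refutation.

**Bounds:** As in the earlier work, $\Delta$ is *explicitly compact*. Each monomial $\mu$ has rational bounds $L_\mu\le\mu\le U_\mu$ that are unchanged by renaming, with $L_1=U_1=1$. Bounds not listed in $\Delta$ are obtained by multiplying the ranges of the predicates. For $p=\sum c_\mu\mu$, put

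$$L_p=\sum_{c_\mu>0}c_\mu L_\mu+\sum_{c_\mu<0}c_\mu U_\mu,\qquad U_p=-L_{-p},\qquad |p|=U_p-L_p=\sum_\mu|c_\mu|(U_\mu-L_\mu).$$

The seminorm $|p|$ is the *naive norm*.

**Axioms:** The set $\mathcal A$ of *logical axioms* contains $1$, all $\mu-L_\mu$ and $U_\mu-\mu$, and the polynomials of the logical constraints in $GND(\Delta)$. The *expectation axioms* fall into at most $J\ge1$ renaming classes. We write those of class $j$ as $q_j(\vec a)$, where $\vec a$ is a tuple of $k_j\le k$ distinct generic names. Thus $J\le|\Delta|(|\mathcal C|+k)^k$. We assume $|q_j|>0$, since otherwise $q_j$ is constant within the bounds and can be treated as a logical axiom.

### 2.1 Lifted Sum-of-Squares Refutations in an Open Universe

A degree-$d$ *refutation* is a finite identity

$$\sum_i\sigma_ig_i+\sum_jr_jq_j=-1.$$

Here the $g_i$ are logical axioms, the $q_j$ are expectation axioms, the $\sigma_i$ are sums of squares, $r_j\ge0$, and each summand has degree at most $d$. Its naive norm is the sum of the naive norms of its summands.

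The transfer theorem of Ge et al. [2025, Theorem 4], restated as Theorem 1 by Ge et al. [2026], asserts that $k$ generic names suffice for refutation. In fact no number depending only on $k$ and $d$ suffices.

**Example 1.** Let $P(x)$ be the return on asset $x$, and let $K(x,y)$ be a published bound on the co-movement of two assets. All nonconstant monomials have bounds $\pm1$. Fix $n\ge3$ and $\varepsilon=2/(n-1)$, and consider

$$\Delta:\ \forall x\ne y\ \ e\big(K(x,y)-P(x)P(y)\big)\ge0,\qquad I:\ \forall x\ne y\ \ -\varepsilon-K(x,y)\ge0.$$

On $n$ names we have

$$\Big(\sum_iP_i\Big)^2+\sum_i(1-P_i^2)+\sum_{i\ne j}(K_{ij}-P_iP_j)+\sum_{i\ne j}(-\varepsilon-K_{ij})=-n.$$

Dividing by $n$ gives a degree-2 refutation of $\Delta\cup I$ with naive norm at most $8n$.

Now take an even number $h$ of names, with $2\le h\le(n+1)/2$. Let $K\equiv-\varepsilon$, and let $P$ be a uniformly random balanced vector of signs. Then $\mathbb E[P_iP_j]=-1/(h-1)\le-\varepsilon$. So the grounding on $h$ names has a permutation-invariant model, and its lifted system has no refutation of any degree.

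We now give an exact replacement. Let $A\supseteq\mathcal C$ be a finite set of names. A linear functional $y$ on polynomials of degree at most $d$ is *$A$-invariant* if it is unchanged by permutations fixing $A$ pointwise. Finitely many numbers specify such a functional.

Fix a nonzero polynomial $g$ of degree at most $d$, and let $A'$ be $A$ together with the names of $g$. We consider monomials $\mu$ with $2\deg\mu+\deg g\le d$, and write $s(\mu)$ for the set of names of $\mu$ outside $A'$.

Let $V\subseteq s(\mu)\cap s(\nu)$. Rename $\mu$ and $\nu$ separately, fixing $A'\cup V$ pointwise, to get $\mu'$ and $\nu'$ with $s(\mu')\cap s(\nu')=V$. Put $\langle\mu,\nu\rangle_V=y(g\mu'\nu')$. Any two choices of the pair $(\mu',\nu')$ differ by a single permutation fixing $A'$, so this value is well defined.

**Definition 1 (Blocks).** For a set $T$ of at most $w$ names outside $A'$, and monomials with $T\subseteq s(\mu)\cap s(\nu)$, let

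$$M_{g,T}(y)[\mu,\nu]=\sum_{V\subseteq T}(-1)^{|T\setminus V|}\langle\mu,\nu\rangle_V.$$

This entry depends only on the classes of $\mu$ and $\nu$ under permutations fixing $A'\cup T$ pointwise. The *block* $M_{g,T}(y)$ is the finite symmetric matrix indexed by those classes.

Up to reindexing, the block depends on $T$ only through $|T|$.

**Theorem 1 (Exact Transfer).** *Let $y$ be $A$-invariant. Let $p$ range over all polynomials, on any names, with $\deg(gp^2)\le d$.*

1. *If $y(gp^2)\ge0$ for all $p$, then $M_{g,T}(y)\succeq0$ for all $T$.*
2. *If every $M_{g,T}(y)$ has least eigenvalue at least $-\eta$, where $\eta\ge0$, then $y(gp^2)\ge-\eta2^w\|p\|_1^2$ for all $p$.*

*Proof.* For the first claim, fix $T$ and a vector $(c_i)$ indexed by its classes. Give each name of $T$ a fresh twin. For $\ell=1,\dots,n$, choose a member $\mu_{i,\ell}$ of class $i$ so that the sets $s(\mu_{i,\ell})\setminus T$ are pairwise disjoint and contain no twin. For $X\subseteq T$, obtain $\mu^X_{i,\ell}$ by replacing the names in $X$ with their twins. Set

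$$p_n=\frac1n\sum_{i,\ell}\sum_{X\subseteq T}(-1)^{|X|}c_i\,\mu_{i,\ell}^X.$$

For $\ell\ne\ell'$, invariance gives

$$y(g\,\mu^X_{i,\ell}\,\mu^{X'}_{i',\ell'})=\langle\mu_{i,1},\mu_{i',1}\rangle_V,\qquad V=T\setminus(X\triangle X').$$

This term carries the sign $(-1)^{|T\setminus V|}$, and each $V$ arises from $2^{|T|}$ pairs $(X,X')$. The terms with $\ell=\ell'$ contribute $O(1/n)$. Hence the nonnegative numbers $y(gp_n^2)$ converge to $2^{|T|}c^\top M_{g,T}(y)c$.

For the second claim, Möbius inversion gives

$$y(g\mu\nu)=\langle\mu,\nu\rangle_{s(\mu)\cap s(\nu)}=\sum_{T\subseteq s(\mu)\cap s(\nu)}M_{g,T}(y)[\mu,\nu].$$

Write $p=\sum c_\mu\mu$. Let $c_T$ be the vector obtained by summing, within each class, the $c_\mu$ with $T\subseteq s(\mu)$. Then

$$y(gp^2)=\sum_Tc_T^\top M_{g,T}(y)c_T\ge-\eta\sum_T\|c_T\|_2^2\ge-\eta\sum_{\mu,\nu}|c_\mu c_\nu|\,2^{|s(\mu)\cap s(\nu)|}\ge-\eta2^w\|p\|_1^2.\qquad\square$$

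In Example 1, the block with $g=1$ and $T=\emptyset$ has $y(P_1P_2)$ on its diagonal. It therefore excludes $y(P_1P_2)\le-\varepsilon$ for every $\varepsilon>0$.

## 3 Formulation of Learning in an Open Universe

**Definition 2 (Partial Models).** A *partial model* $\rho$ assigns rational values to finitely many atoms. A *masking process* $\Theta$ is a random function mapping each world to a partial model that agrees with it. Examples are drawn independently from the induced distribution $\Theta(D)$. The *frequency* of a name is the probability that $\rho\sim\Theta(D)$ mentions it.

What is hidden may depend on the world. If an observation is infinite, $\rho$ is the finite part supplied to the algorithm.

**Definition 3 (Derivations).** Let $\mu|_\rho$ be $\mu$ with the observed values substituted. Let $\mathcal A_\rho$ consist of $\mathcal A$ and all nonzero polynomials $\pm(\mu-\mu|_\rho)$. We write $\rho\vdash_dp\le p'$ if

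$$p'-p=\sum_ip_i^2g_i,\qquad g_i\in\mathcal A_\rho,\qquad\deg(p_i^2g_i)\le d.$$

The *weight* of this derivation is $\sum_i\|p_i\|_1^2$. We omit $\rho$ when it is empty.

For example, $\vdash_dL_p\le p$ and $\vdash_dp\le U_p$ whenever $\deg p\le d$.

For each $\rho$ and $\mu$, fix numbers $L_\mu(\rho),U_\mu(\rho)\in[L_\mu,U_\mu]$ that are derivable from $\rho$ in degree $d$ as lower and upper bounds on $\mu$. These are the per-example bounds that Ge et al. [2026] compute by SOS. Define $L_p(\rho)$ from them as $L_p$ was defined. Then $L_p(\rho)\in[L_p,U_p]$ and $\rho\vdash_dL_p(\rho)\le p$.

**Definition 4 (Testability).** A ground logical constraint $g\ge0$ is *witnessed* by $\rho$ if $L_g(\rho)\ge0$. It is *$(1-\gamma)$-testable* if it is witnessed with probability at least $1-\gamma$. A ground expectation constraint $e(q)\ge0$ is *$(1-\gamma)$-testable* if $\mathbb E[L_q(\rho)]\ge-\gamma|q|$.

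We disregard implicit logical constraints that fail at every point within the bounds. Ge et al. [2026] require the logical constraints to be witnessed simultaneously, which is a stronger assumption. For expectation constraints, they require the asserted bound to be within a Hoeffding radius of its empirical counterpart. If that holds with probability at least $1/2$ on $m$ examples, Hoeffding's inequality gives our condition with $\gamma=O(\sqrt{\log(2/\delta)/m})$.

Our completeness theorem uses a more general hypothesis, in which the proof may vary with the example.

**Definition 5 (Certificates).** A *certificate* of degree $d$, width $W$ and precision $b$ is a finite combination $Q=\sum r_{j,\vec a}\,q_j(\vec a)$ with $r_{j,\vec a}\ge0$, together with a function $u$ on partial models, such that:

1. $\rho\vdash_dQ\le u(\rho)$ with weight at most $2^b$, for every $\rho$ in the support of $\Theta(D)$;
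2. $\mathbb E[u(\rho)]\le-1$;
3. $\sum r_{j,\vec a}|q_j|\le W$, and $u$ takes values in an interval of length $W$.

An *implicit summand* is a polynomial of degree at most $d$ of one of two forms. It is either $\sigma g$, with $\sigma$ a sum of squares and $g\ge0$ an implicit logical constraint, or $rq$, with $r\ge0$ and $e(q)\ge0$ an implicit expectation constraint.

**Lemma 1 (Testable Knowledge Gives a Certificate).** *Let $Q$ be a nonnegative combination of expectation axioms whose terms have total naive norm at most $S'$. Let $\psi_1,\psi_2,\dots$ be finitely many implicit summands of $(1-\frac1{2S})$-testable constraints, with $\sum_i|\psi_i|\le S$. If*

$$\vdash_dQ+\sum_i\psi_i\le-\tfrac34,$$

*then $4Q$ gives a certificate of degree $2d$ and width $4\max(S,S')$.*

*Proof.* We define $\ell_i(\rho)$ so that $\rho\vdash_{2d}\ell_i(\rho)\le\psi_i$. If $\psi_i=rq$, take $\ell_i(\rho)=rL_q(\rho)$. If $\psi_i=\sigma g$ and $\rho$ witnesses $g$, take $\ell_i(\rho)=0$, and multiply the derivation of $0\le g$ by $\sigma$. If $\rho$ does not witness $g$, take $\ell_i(\rho)=\min(0,L_{\psi_i})$. This is at least $-|\psi_i|$, because $g\ge0$ holds somewhere within the bounds and so $U_{\psi_i}\ge0$.

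Each $\ell_i$ ranges over an interval of length at most $|\psi_i|$ and has mean at least $-|\psi_i|/(2S)$. So $u=-3-4\sum_i\ell_i$ satisfies Definition 5. $\square$

In particular, the hypothesis of Ge et al.'s completeness theorem gives a certificate of width $4S$, wherever in the universe the refutation takes place.

The precision is controlled as follows. Suppose $2^{b_0}$ bounds the weight of the refutation (counting its coefficients $r_j$), the norms $\|\cdot\|_1$ of its constraints, the magnitudes of the monomial bounds, and the weights of their derivations. Weights add under sums and are submultiplicative under multiplication by squares. So precision $b=O(b_0)$ suffices in Lemma 1 and in the corollaries below.

We next show that, as the degree grows, certificates capture everything that can be refuted from the data. Let $X_\rho$ be the compact set of worlds satisfying all axioms in $\mathcal A_\rho$.

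**Lemma 2.** *If $Q\le c$ on $X_\rho$ and $\varepsilon>0$, then $\rho\vdash_dQ\le c+\varepsilon$ for some $d$.*

*Proof.* By compactness of a product of intervals, finitely many axioms force $Q<c+\varepsilon$. Include among them the bounds on $x$ and $x^2$ for each atom $x$ involved. Their nonnegative combinations then include a polynomial $C-\sum x^2$. Under this condition, the theorem of Putinar [1993] writes every polynomial that is strictly positive on $\{g_1,\dots,g_s\ge0\}$ as $\sigma_0+\sum\sigma_ig_i$, with each $\sigma_i$ a sum of squares. Apply it to $c+\varepsilon-Q$. $\square$

**Theorem 2.** *A certificate of some degree, width and precision exists if and only if there is no $D'\models\Delta$ and masking process $\Theta'$ with $\Theta'(D')=\Theta(D)$.*

*Proof.* A certificate and such a $D'$ would give $0\le\mathbb E_{D'}Q\le\mathbb Eu\le-1$.

Conversely, suppose there is no such $D'$. If $X_\rho$ is empty for some $\rho$ in the support, take $Q=0$, with $u=-1/\Pr[\rho]$ at $\rho$ and $u=0$ elsewhere, and apply Lemma 2.

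Otherwise, the families $(D_\rho)$ of probability measures on the sets $X_\rho$ form a compact convex set. Each expectation axiom $q$ defines a continuous affine function $\sum_\rho\Pr[\rho]\,\mathbb E_{D_\rho}q$ on it. No family makes all these functions nonnegative. If one did, its mixture would be a suitable $D'$, masked by the conditional law of $\rho$ given the world.

By compactness, finitely many of the functions already cannot be nonnegative together. Separating their image from the nonnegative orthant and rescaling gives a nonnegative combination $Q$ with $\sum_\rho\Pr[\rho]\max_{X_\rho}Q\le-3$. Choose finitely many $\rho$ that carry all but $1/(1+|Q|)$ of the probability. Put $u=\max_{X_\rho}Q+1$ on these and $u=U_Q$ elsewhere. Then $\mathbb Eu\le-1$, and Lemma 2 supplies the derivations. $\square$

## 4 Algorithm for Open-Universe Inference and Its Analysis

The algorithm takes a finite set $H\subset\mathcal G$ of names to be treated individually. Corollary 1 will learn $H$ from the data. Throughout, $0<\delta\le1/4$, and $W$ is rounded up to a positive integer.

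A *test* $\tau$ is a class $j$ together with a tuple in $(H\cup\{\star\})^{k_j}$ in which no name is repeated. Its polynomial $q_\tau$ is the instance of $q_j$ obtained by replacing the stars with distinct generic names that occur neither in $H$ nor in any example.

For each $j$, the star-free tests form one group and the remaining tests form another. A test in a group of size $n$ gets the mass $\pi_\tau=1/(2Jn)$. Thus

$$\sum_\tau\pi_\tau\le1,\qquad\pi_\tau\ge\frac1{2J(|H|+1)^k}.$$

---

**Algorithm 1: Implicit Learning in an Open Universe**

**Input:** $\Delta$, degree $d$, width $W$, precision $b$, confidence $\delta$, names $H$, examples $\rho_1,\dots,\rho_m$.

1. Let $A_t$ consist of $\mathcal C$, $H$ and the names of $\rho_t$. Introduce an $A_t$-invariant functional $y_t$, with one variable $y_t(\mu)\in[L_\mu,U_\mu]$ for each class of monomials of degree at most $d$.
2. Form the blocks $M_{g,T}(y_t)$ for $g\in\mathcal A_{\rho_t}$ of degree at most $d$, keeping one pair $(g,T)$ from each class under permutations fixing $A_t$ pointwise.
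3. Define
$$z_\tau=-\frac{1}{W|q_\tau|}\sum_{t=1}^my_t(q_\tau)-\frac{m}{8W^2},\qquad\Psi=\ln\Big(\delta\sum_\tau\pi_\tau e^{z_\tau}\Big).$$
4. Let $\Phi$ be the maximum of $\Psi$ and the negated least eigenvalues of all blocks. Omit $\Psi$ if there are no tests.
5. With $\eta=2^{-w-b-2}$, estimate $\min\Phi$ to within $\eta/3$. **Return True** if the estimate is at most $\eta/2$, and **False** otherwise.

---

**Theorem 3 (Soundness).** *Let $H$ be independent of the examples. If $D\models\Delta$, then for every $m$ and every masking process, Algorithm 1 returns True with probability at least $1-\delta$.*

*Proof.* Condition on $H$, and let $\vec x_t$ be the world behind $\rho_t$. For each large $n$, fix a set $F_n\subset\mathcal G\setminus H$ of size $n$. For a test $\tau$ of class $j$, let $Y^n_{t,\tau}$ be the average value of $q_j$ in $\vec x_t$ over all ways of filling the stars with distinct names from $F_n$.

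These variables are independent across $t$, have nonnegative mean, and lie in an interval of length $|q_\tau|$. Hoeffding's lemma [1963] gives

$$\mathbb E\exp\big(-Y^n_{t,\tau}/(W|q_\tau|)\big)\le\exp\big(1/(8W^2)\big).$$

Let $E_n$ be the value of $\sum_\tau\pi_\tau e^{z_\tau}$ with $Y^n_{t,\tau}$ in place of $y_t(q_\tau)$. Then $\mathbb EE_n\le1$. By Fatou's lemma and Markov's inequality, $\liminf_nE_n\le1/\delta$ with probability at least $1-\delta$. Fix such an outcome in which every $\vec x_t$ also satisfies $\mathcal A_{\rho_t}$, as it does almost surely.

Define $y_t^n(\mu)$ as the average value in $\vec x_t$ of the monomials obtained by mapping the names of $\mu$ outside $A_t$ injectively into $F_n\setminus A_t$. This functional is $A_t$-invariant and respects the bounds. A restriction of a uniform injection is uniform, so the same averaging formula holds for each fixed polynomial once $n$ is large. The set $\mathcal A_{\rho_t}$ is closed under permutations fixing $A_t$. Hence, for each $g\in\mathcal A_{\rho_t}$ and each admissible $p$, we have $y^n_t(gp^2)\ge0$ for all large $n$.

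The fraction of fillings from $F_n$ that meet the finite set $A_t$ tends to zero, so $y_t^n(q_\tau)-Y^n_{t,\tau}\to0$. Pass to a subsequence on which $E_n$ tends to its lower limit and every $y_t^n$ converges. The limits have $\Psi\le0$, and their blocks are positive semidefinite by Theorem 1(1). Thus $\min\Phi\le0$. $\square$

To state completeness, we map each axiom $q_j(\vec a)$ of a certificate to a test by starring its names outside $H$. Put $W_0=\sum r_{j,\vec a}|q_j|$, and let $\lambda_\tau$ be the fraction of this sum mapped to $\tau$. The *cost* of the certificate is

$$\kappa=\sum_\tau\lambda_\tau\ln(\lambda_\tau/\pi_\tau),$$

with $\kappa=0$ if $W_0=0$. It always satisfies

$$0\le\kappa\le\ln(2J)+k\ln(|H|+1).\tag{1}$$

Call a certificate *symmetric* if its coefficients are supported on tuples from $H$ and depend there only on $j$. Then $\lambda$ is constant on each group, so

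$$\kappa\le\ln(2J).\tag{2}$$

**Theorem 4 (Completeness).** *Let $H$ be independent of the examples. Suppose there is a certificate of degree $d$, width $W$, precision $b$ and cost $\kappa$, in which each generic name of $Q$ either lies in $H$ or has frequency at most $1/(4kW)$. If*

$$m\ge32\,W^2\big(\kappa+\ln(e/\delta)\big),$$

*then Algorithm 1 returns False with probability at least $1-\delta$.*

The derivations in the certificate may use any names, and any number of them.

*Proof.* Let $Q^\circ$ be $Q$ with each axiom replaced by the polynomial of its test. Let $v(\rho)$ be the sum of $r_{j,\vec a}|q_j|$ over those pairs $(j,\vec a)$ for which $\rho$ mentions an entry of $\vec a$ outside $H$. Then $0\le v\le W$ and $\mathbb Ev\le W\cdot k/(4kW)=1/4$.

So $u+v$ has mean at most $-3/4$ and lies in an interval of length $2W$. By Hoeffding's inequality, except with probability $e^{-m/(32W^2)}\le\delta$,

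$$\frac1m\sum_t\big(u(\rho_t)+v(\rho_t)\big)<-\frac12.\tag{3}$$

Suppose (3) holds and the algorithm returns True. Then some $y_1,\dots,y_m$ have $\Phi\le\eta$. Applying Theorem 1(2) to the derivation for $\rho_t$ gives

$$y_t(Q)\le u(\rho_t)+\eta2^{w+b}=u(\rho_t)+\tfrac14.$$

If $\rho_t$ mentions no starred entry of $\vec a$, then invariance gives $y_t(q_j(\vec a))=y_t(q_\tau)$. In any case these two values differ by at most $|q_j|$. Hence $y_t(Q^\circ)\le y_t(Q)+v(\rho_t)$, and

$$\frac1m\sum_ty_t(Q^\circ)<-\frac14.\tag{4}$$

This is impossible if $W_0=0$. Otherwise, Jensen's inequality and $\Psi\le1$ give

$$\sum_\tau\lambda_\tau z_\tau-\kappa=\sum_{\lambda_\tau>0}\lambda_\tau\ln\frac{\pi_\tau e^{z_\tau}}{\lambda_\tau}\le\ln\sum_\tau\pi_\tau e^{z_\tau}\le\ln(e/\delta).$$

By the definition of $z_\tau$,

$$\sum_\tau\lambda_\tau z_\tau=-\frac1{WW_0}\sum_ty_t(Q^\circ)-\frac m{8W^2}.$$

Since $W_0\le W$, it follows that

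$$\frac1m\sum_ty_t(Q^\circ)\ge-\frac18-\frac{W^2(\kappa+\ln(e/\delta))}m\ge-\frac5{32}.$$

This contradicts (4). $\square$

Taking $H$ to be the $k$ generic names used by Ge et al. [2026] recovers their setting. Lemma 1 and (1) then give $m=O(S^2(\log(J/\delta)+k\log(k+1)))$. The next three results go beyond that setting.

**Corollary 1 (Unknown Individuals).** *Suppose each example mentions at most $N\ge1$ generic names, and let $W\ge2k$. Using*

$$O\big(W^2(\log(J/\delta)+k\log(NW))\big)$$

*examples, we can accept with probability $1-\delta$ whenever $D\models\Delta$, and reject with probability $1-\delta$ whenever there is a certificate of width $W$ with the given degree and precision.*

*In particular, with degree $2d$ and $W=\max(4S,2k)$, we reject whenever $GND(\Delta)$ and some set of $(1-\frac1{2S})$-testable ground constraints have a degree-$d$ refutation of naive norm $S$.*

*Proof.* Put $p=1/(4kW)$ and draw $m_0=\lceil8p^{-1}\ln(2N/(p\delta))\rceil$ examples. Let $H$ contain the generic names that occur in at least $pm_0/2$ of them. Then $|H|\le2N/p$.

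At most $N/p$ generic names have frequency above $p$. By the Chernoff bound, each is omitted from $H$ with probability at most $e^{-pm_0/8}$. So $H$ contains all of them except with probability $\delta/2$. Run Algorithm 1 on fresh examples with confidence $\delta/2$, and apply Theorems 3 and 4 with (1). The last statement follows from Lemma 1. $\square$

For the next two corollaries, let $I$ be an unknown first-order knowledge base over the constants $\mathcal C$, of rank at most $|H|$. Assume that:

- every constraint in $GND(I,H)$ is $(1-\frac1{2S})$-testable, where $S\ge1$;
- the infinite system $GND(\Delta\cup I)$ has a degree-$d$ refutation $\sum_i\psi_i=-1$ of naive norm at most $S$.

**Corollary 2 (First-Order Rules).** *Suppose the bounds on a monomial depend only on its multiset of predicate symbols, as they do when obtained by multiplying ranges. If $|H|\ge\max(k,2(\alpha d)^2S)$, then Algorithm 1 at degree $2d$ and width $4S$ rejects with probability $1-\delta$ from $O(S^2\log(J/\delta))$ examples.*

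*Proof.* Let $w=\alpha d$. Let $\mathrm{Sym}$ be the linear map that averages each monomial over all injections of its generic names into $H$. Then $\sum_i\mathrm{Sym}(\psi_i)=-1$.

For a summand $\psi=\sum c_\mu\mu$, draw a map $\phi$ from its generic names to $H$. On the names of its constraint, $\phi$ is a uniform injection. On all other names it is independent and uniform. Substitution preserves sums of squares, so $\psi\phi$ is a valid summand over $GND(\Delta\cup I,H)$. Our assumption on the bounds gives $|\psi\phi|\le|\psi|$.

The map $\phi$ fails to be injective on the generic names of $\mu$ with some probability $\varepsilon_\mu\le w^2/(2|H|)$. Conditioned on being injective there, it is uniform, because its law is invariant under permutations of $H$. Hence

$$\mathbb E_\phi[\mu\phi]-\mathrm{Sym}(\mu)=\varepsilon_\mu\big(\mu'-\mathrm{Sym}(\mu)\big),$$

where $\mu'$ is an average of monomials with the same bounds as $\mu$. The bounds alone therefore derive

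$$\mathbb E_\phi[\psi\phi]\le\mathrm{Sym}(\psi)+\frac{w^2|\psi|}{2|H|}.$$

Summing gives $\vdash_d\sum_i\mathbb E_\phi[\psi_i\phi]\le-3/4$.

Absorb the explicit logical summands into this derivation and apply Lemma 1. Each expectation axiom has been averaged uniformly over $H$, so the resulting certificate is symmetric. Now use Theorem 4 with (2). $\square$

A distribution is *exchangeable* if it is invariant under renaming. Let $\Delta^{\rm ex}$ be $\Delta$ together with the constraints $e(\pm(\mu-\mu'))\ge0$, where $\deg\mu\le d$ and $\mu'$ is a renaming of $\mu$ with disjoint generic names. Every exchangeable model of $\Delta$ satisfies $\Delta^{\rm ex}$. From now on, $B$ bounds the bit-lengths of $\Delta$, $H$ and each example.

**Corollary 3 (Unobserved Individuals).** *Suppose the examples mention only names in $\mathcal C\cup H$. Algorithm 1 on $\Delta^{\rm ex}$, at degree $2d$ and width $20S$, rejects with probability $1-\delta$ from*

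$$O\big(S^2((\alpha d+k)\log(B+d)+\log(1/\delta))\big)$$

*examples. On any exchangeable $D\models\Delta$, the same procedure accepts with probability $1-\delta$.*

*Proof.* For each implicit summand $\psi$, choose a renaming $\theta$ that moves its constraint into $GND(I,H)$. Let $\psi'$ be a copy of $\psi$ on fresh generic names. Then

$$\psi=\psi\theta+(\psi-\psi')+(\psi'-\psi\theta).$$

The two differences are nonnegative combinations of the new axioms, of total naive norm at most $4|\psi|$. So Lemma 1 applies with $S'=5S$. All generic names outside $H$ have frequency zero.

The new axioms have rank at most $2\alpha d$ and fall into $(B+d)^{O(\alpha d)}$ classes. By (1), $\kappa=O((\alpha d+k)\log(B+d))$. Theorems 3 and 4 finish the proof. $\square$

**Example 2.** Return to Example 1, with $S=8n$. Suppose $K\equiv-\varepsilon$, and the examples reveal just the values of $K$ on a fixed set $H$. Then $GND(I,H)$ is always witnessed. Corollary 2 refutes $\Delta$ with a set $H$ of size $O(S)$.

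If $|H|\le(n-1)/2$, no sound procedure can do so. Enlarge $H$ to a nonempty set $H'$ of even size at most $(n+1)/2$, and use the balanced signs of Example 1 on $H'$. Put $P=0$ outside $H'$, and $K=1$ on all pairs not contained in $H'$. This is a model of $\Delta$ that produces exactly the same examples. So a fixed grounding set needs $\Omega(S)$ names. If the distribution is known to be exchangeable, Corollary 3 refutes $\Delta$ from two names.

**Theorem 5 (Polynomial Time).** *Algorithm 1 uses*

$$(B+d)^{O(\alpha d+k)}\cdot\mathrm{poly}(m,b,\log W,\log(1/\delta))$$

*bit operations.*

*Proof.* We have $|A_t|=O(B)$. Every class of monomials has a representative on $A_t$ and $w$ further names. So each example contributes at most $(1+B(|A_t|+w)^\alpha)^d$ variables.

There are at most $B(|A_t|+k)^k$ classes of ground constraints, and at most four further axioms for each class of monomials. Each axiom has at most $w+1$ blocks. Their rows have representatives on $A_t$ and at most $k+3w$ further names, and each entry is a sum of at most $2^w$ values of $y_t$. Classes can be identified by trying all relabelings. There are at most $J(|H|+1)^k$ tests. Thus $\Phi$ can be written down within the stated time.

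The function $\Phi$ is a maximum of largest eigenvalues of affine matrices and one log-sum-exp of affine functions. It is therefore convex. It can be evaluated to any accuracy in polynomial time, and the logarithm of its Lipschitz constant is polynomial in the length of its description. After fixed coordinates are deleted, its domain is a full-dimensional rational box.

The ellipsoid method minimizes such a function to additive error $\varepsilon$ in time polynomial in the description length and $\log(1/\varepsilon)$ [Grötschel et al., 1988, Theorem 4.3.13]. Here $\log(1/\varepsilon)=O(w+b)$. $\square$

For bounded arity, the exponent is $O(d+k)$, as in Ge et al. [2026]. Their enumeration of degree-$d$ monomials has the same dependence on arity as ours.

## 5 Lower Bounds on the Number of Examples

Call a procedure *correct for $(k,J,N,W,\delta)$* if it meets the two guarantees of Corollary 1 on all instances with these parameters. It may be told the degree and precision, and its running time is unrestricted.

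**Theorem 6 (Optimality).** *There is an absolute constant $c>0$ such that the following hold for every correct procedure using $m$ examples.*

1. *If $W\ge4$, then $m\ge cW^2\big(\ln(J/\delta)+\min(k,N)\ln N\big)$. This holds already for degree-one refutations from testable knowledge, of naive norm $2W$.*
2. *If $k\ge21$, $J\ge3$, and $W$ is sufficiently large in terms of $k$, then $m\ge c\,kW^2\ln W$. This holds already for $N=1$.*

*Consequently, in the range of the second claim, the optimal number of examples is*

$$\Theta\big(W^2(\log(J/\delta)+k\log(NW))\big).$$

Both claims use a standard calculation.

**Lemma 3.** *Let a sample consist of $s$ groups of $M$ independent signs. Under the null hypothesis, all signs are unbiased. Under an alternative $E$, one sign in each group has mean $-\varepsilon$ and the others are unbiased. Any test on $m$ samples with error at most $\delta\le1/4$ under the null and under every alternative satisfies*

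$$\Big(1+\frac{e^{m\varepsilon^2}-1}{M}\Big)^s\ge\frac9{16\delta}.$$

*Proof.* The likelihood ratios satisfy $\mathbb E_0[\Lambda_E\Lambda_{E'}]=(1+\varepsilon^2)^{m|E\cap E'|}$. So the second moment of their uniform average $\bar\Lambda$ is at most the left side above. Cauchy–Schwarz, applied to the rejection event, gives $(1-\delta)^2\le\delta\,\mathbb E_0[\bar\Lambda^2]$. $\square$

*Proof of Theorem 6.* **First claim.** Put $k'=\min(k,N)$ and $\varepsilon=2/W$. Take predicates $R_1,\dots,R_J$ of arity $k'$ with range $[-1,1]$. Let $\Delta$ assert $e(R_j(\vec x))\ge0$ for all tuples of distinct names. The mask reveals all such atoms on $N$ fixed names. Their number is

$$M=J\,N(N-1)\cdots(N-k'+1)\ge JN^{k'/2}.$$

Independent unbiased signs satisfy $\Delta$. If instead one revealed atom $R$ has mean $-\varepsilon$, then $Q=R/\varepsilon$ and $u=\rho(R)/\varepsilon$ form a certificate of width $W$. In that case $e(-R-\varepsilon)\ge0$ is also testable, and it completes a degree-one refutation of naive norm $2W$.

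Lemma 3 with $s=1$ gives

$$e^{m\varepsilon^2}\ge1+\frac{5M}{16\delta}\ge\max(M,\delta^{-1/2}),$$

which proves the claim.

**Second claim.** We let each individual carry a hidden label, which its rare appearances pin down through two moment constraints. One quantified constraint then refers to a large table of observed values.

*The knowledge base.* Put

$$\omega=W/8,\qquad n=\lfloor(\omega/8)^{1/4}\rfloor,\qquad s=n^{10},\qquad\varepsilon=2/\omega\le\frac1{4n^4},\qquad v_l=l/n\quad(0\le l\le n).$$

Let $\mathcal T$ be the set of $k$-tuples of distinct elements of $\{1,\dots,n\}$. There are unary predicates $P_1,\dots,P_n,O$ with range $[0,1]$. There are also nullary predicates $Z_\tau$ for $\tau\in\mathcal T$ and a $k$-ary predicate $R$, all with range $[-1,1]$. Distinct variables below range over distinct names. The logical constraints are

$$P_l(x)^2=P_l(x),\qquad\sum_lP_l(x)\le1,\qquad P_l(x)P_l(x')=0,\qquad O(x)O(x')=0,$$

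$$R(x_1,\dots,x_k)=\sum_{\tau\in\mathcal T}Z_\tau\prod_{j=1}^kP_{\tau_j}(x_j).$$

The three expectation constraints are $e(R(\vec x))\ge0$, $e(q_1(x))\ge0$ and $e(q_2(x))\ge0$, where

$$q_1(x)=\frac1n\sum_lv_lP_l(x)-O(x),\qquad q_2(x)=O(x)^2-\frac1n\sum_lv_l^2P_l(x).$$

Each has naive norm at most $2$.

*The distributions.* Fix names $a_1,\dots,a_n$. Set $P_i(a_i)=1$ and all other $P$-atoms to zero. Draw $i^*$ uniformly from $\{1,\dots,n\}$, set $O(a_{i^*})=v_{i^*}$, and set $O=0$ elsewhere. Independently, draw independent signs $Z_\tau$, and define $R$ by its constraint. An example reveals all $Z_\tau$ and $O(a_{i^*})$, so it mentions one name. With unbiased signs, this distribution satisfies $\Delta$.

Choose $s$ disjoint groups in $\mathcal T$, each of size $M=\lfloor|\mathcal T|/s\rfloor$. An alternative $E$ picks one tuple from each group and gives those signs mean $-\varepsilon$. We show that every alternative has a certificate of width $W$.

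*The certificate.* Writing $a_\tau=(a_{\tau_1},\dots,a_{\tau_k})$, take

$$Q=\frac\omega s\sum_{\tau\in E}R(a_\tau)+\frac\omega n\sum_{i=1}^n\big(2v_iq_1(a_i)+q_2(a_i)\big).$$

Its terms have total naive norm at most $2\omega+6\omega=W$.

Consider any world in $X_\rho$. Since $O(a_{i^*})>0$, all other $O$-atoms vanish. Let $l(i)$ be the index with $P_{l(i)}(a_i)=1$, or $0$ if there is none. The nonzero values of $l$ are distinct. Put

$$F(l)=\frac1s\sum_{\tau\in E}Z_{l(\tau)},$$

where $l$ acts coordinatewise and $Z_{l(\tau)}=0$ if $l(\tau)$ has a zero entry. Direct substitution gives

$$2v_iq_1(a_i)+q_2(a_i)=-\frac{(v_i-v_{l(i)})^2}n+v_i^2\Big(\frac1n-\mathbf 1[i=i^*]\Big).$$

Therefore

$$Q=\omega F(l)-\frac\omega{n^2}\sum_i(v_i-v_{l(i)})^2+\xi,\qquad\xi=\frac\omega n\Big(\frac1n\sum_iv_i^2-v_{i^*}^2\Big).\tag{5}$$

The term $\xi$ is determined by the example and has mean zero. If $l$ is not the identity, the subtracted term in (5) is at least $\omega/n^4$.

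Call an example *good* if $|F(l)|\le1/(2n^4)$ for every $l$ with distinct nonzero values. For fixed $l$, the nonzero terms of $F(l)$ are independent signs, and $|\mathbb EF(l)|\le\varepsilon\le1/(4n^4)$. By Hoeffding's inequality and a union bound, an example is bad with probability at most

$$2(n+1)^n\exp\big(-s/(32n^8)\big)=2(n+1)^ne^{-n^2/32}.$$

This is at most $1/(4\omega)$ for large $W$, because $\omega<8(n+1)^4$.

On a good example, changing the labels raises $\omega F$ by at most $\omega/n^4$, so the identity maximizes (5). On any example it raises $\omega F$ by at most $2\omega$. Hence $Q\le u(\rho)-\frac12$ on $X_\rho$, where

$$u(\rho)=\omega F(\mathrm{id})+\xi+2\omega\,\mathbf 1[\rho\text{ is bad}]+\tfrac12.$$

The function $u$ has mean at most $-2+0+\frac12+\frac12=-1$, and it lies in an interval of length at most $5\omega\le W$. Lemma 2 derives $Q\le u(\rho)$ from each $\rho$. There are finitely many pairs $(E,\rho)$, so one degree and one precision serve for all of them.

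*Counting examples.* A correct procedure distinguishes the null from every alternative, and $i^*$ carries no information about which holds. Lemma 3 gives $\exp(se^{m\varepsilon^2}/M)\ge9/4$. Since $|\mathcal T|=(1-o(1))n^k$, for large $W$ we obtain

$$e^{m\varepsilon^2}\ge0.8\,M/s\ge n^{k-20.5}\ge n^{k/42}.$$

Thus $m\ge(\omega^2/4)(k/42)\ln n=\Omega(kW^2\ln W)$.

**Combining the claims.** If $N\ge k$, the two claims account for all terms of the upper bound in Corollary 1. If $N<k$, the term $k\ln N$ is at most $k\ln W$. $\square$

## 6 Conclusion and Limitations

Implicit learning in first-order probability logic can be made complete over an infinite universe while remaining polynomial time. Its statistical price depends on the kind of knowledge being learned. First-order rules cost nothing extra as the refutation involves more individuals. Knowledge about unknown individuals adds $k\log(NW)$ to the logarithmic factor, and both parts of this term can be necessary.

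The lower bound for the $k\log W$ term uses rank at least $21$, with logical axioms and a degree that may grow with $W$. We do not know whether this term is necessary at fixed degree or small rank. The other terms are necessary already at degree one.

As in earlier work, we assume bounded variables, and the running time depends on the bit-size of the proof's coefficients. Converting witnessed constraints into certificates can double the degree. The programs are large even for moderate degree and arity, and we have not evaluated them experimentally.
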